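\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dmax}{\Delta_{\max}}
\title{Tight Bounds on the Effect of Team Size in Dueling Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the dueling teams problem of Cohen, Schmidt-Kraepelin and Mansour (2021), a learner compares disjoint teams of $k$ out of $n$ players and must find a team that beats every team disjoint from it. We determine how the number of duels depends on $k$, for $n\ge 3k$. In the stochastic setting with gap $\Delta$ and error probability $\delta$, the minimax number of duels is $\Theta\big(\frac{n}{k\Delta^2}\log\frac k\delta\big)$, a factor of $k$ below the known bound. For deterministic feedback, $n\log_2k+O(n+k^3\beta^k)$ duels suffice, where $\beta=\frac{3\sqrt3}{3\sqrt3-2}\approx1.626$. The base $\beta$ is exactly optimal, and the coefficient $\log_2 k$ is optimal up to an additive $O(\log\log k)$.
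\end{abstract}

\section{Introduction}

In dueling bandits \cite{Yue}, a learner repeatedly picks two actions and observes a noisy comparison between them. Often, however, only groups can be compared. A basketball game tells us which lineup won, and leaves open which players made the difference.

Cohen, Schmidt-Kraepelin and Mansour \cite{CSM} modelled this situation as the \emph{dueling teams problem}. There are $n$ players, and a duel compares two disjoint teams of $k$ players each. The teams are totally ordered in a way that respects an unknown ranking of the players. The learner looks for a \emph{Condorcet winning team}, one that is better than all of its possible opponents. The authors gave algorithms for stochastic and for deterministic feedback, and a lower bound of $n-2k$ duels. They asked for lower bounds that capture the dependence on the team size, and whether a given team can be checked with polynomially many duels.

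We answer both questions, and give new algorithms that match the lower bounds. In the table below, $\Delta$ is the gap parameter of \cite{CSM}, $\delta$ is the error probability, logarithms are in base $2$, and
\[
\beta=\frac{3\sqrt3}{3\sqrt3-2}=1.6257\ldots
\]
\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Upper bound in \cite{CSM} & New upper bound & New lower bound\\
\midrule
Stochastic & $O\big(\frac{n+k\log k}{\Delta^2}\log\frac k\delta\big)$ & $O\big(\frac{n}{k\Delta^2}\log\frac k\delta\big)$ & $\Omega\big(\frac{n}{k\Delta^2}\log\frac k\delta\big)$\\[3pt]
Deterministic, term in $n$ & $O(nk\log k)$ & $n\log k+O(n)$ & $(1-o_k(1))(n-2k)\log k$\\[3pt]
Deterministic, term in $k$ & $O(k^2\log(k)\,32^k)$ & $O(k^3\beta^k)$ & $\Omega(\beta^k)$\\
\bottomrule
\end{tabular}
\end{center}
The stochastic bound of \cite{CSM} is for $\delta=(\log n)^{-c_0}$, where $c_0$ is a constant.

The first row says that, for a fixed gap, larger teams make the problem easier. The algorithm of \cite{CSM} uses a team duel to learn about one pair of players. We use it to estimate scores of $k$ players at once, although the model gives no formula for the strength of a team. The lower bound holds even for the task of finding any Condorcet winning team, and it covers all feasible values of $\Delta$ up to a constant factor.

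Without a gap, larger teams make the problem harder in two ways. First, discarding a weak player costs about $\log k$ duels in the worst case, even when team strength is additive. Second, the last $O(k)$ players may hide a strong opponent. The best way to search for it is to lend it about half of our own team's known strong players, and optimizing this trade gives the constant $\beta$.

Section \ref{s:model} recalls the model and Section \ref{s:scores} introduces the scores. Sections \ref{s:stoch} and \ref{s:det} treat the two settings, and Section \ref{s:disc} discusses consequences. Complete proofs are in Appendices \ref{a:scores}--\ref{a:det}.

\subsection{Related Work}

\noindent\textbf{Dueling teams:} The closest work is \cite{CSM}, and we know of no published improvement on its bounds. Our deterministic algorithm uses three of its subroutines, and our $n\log k$ lower bound is a new analysis of its adversary.

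\noindent\textbf{Subset identification:} For ordinary bandits, selecting $k$ arms to accuracy $\epsilon$ takes $\Theta(n\epsilon^{-2}\log(k/\delta))$ samples \cite{KS,KTAS}. We borrow the halving scheme from \cite{EMM,KS} and the idea of both accepting and rejecting arms from \cite{BWV}. Rejwan and Mansour \cite{RM} estimate many arms at once from aggregate feedback. Their method needs the feedback to be a sum of individual rewards.

\noindent\textbf{Dueling bandits:} Top-$k$ identification from comparisons of single arms is studied in \cite{MSE,RLS,GR}, and through Borda scores in \cite{HSRW}. See \cite{STV} for recent bounds on finding a single Condorcet winner. In the Plackett--Luce model, observing the winner of a larger set does not reduce the worst-case cost of finding the best arm \cite{SG}, in contrast to our first result.

\noindent\textbf{Lower bound techniques:} We use the change of measure inequality of \cite{KCG}. Obtaining a $\log k$ factor by symmetrizing the learner and changing the number of strong items by one follows Castro's work on adaptive sensing \cite{Castro}.

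\section{The Dueling Teams Problem}\label{s:model}

Throughout, $n\ge3k$. A \emph{team} is a $k$-subset of $[n]$, and $S+a$ stands for $S\cup\{a\}$. There is an unknown strict total order $\succ$ on teams. It is \emph{consistent}: the players have a ranking, also written $\succ$, such that replacing a player by a better one always yields a better team. In the analysis we name the players so that $1\succ\dots\succ n$. The players in $[k]$ are \emph{good}, and the others are \emph{bad}.

An order is \emph{additive} if it compares teams by the sum of some player values. Two examples are the \emph{lexicographic} order (player $i$ has value $2^{-i}$) and the \emph{weakest-link} order (value $-2^i$). Of two disjoint teams, the first favors the one containing the best participant, and the second favors the one avoiding the worst participant.

A \emph{duel} is a pair $(A,B)$ of disjoint teams. It is won by $A$ with probability $P_{A,B}=1-P_{B,A}$, independently of the past. These numbers are defined for all pairs of teams, and $A\succ B$ implies $P_{A,B}>1/2$. They satisfy \emph{strong stochastic transitivity} (SST): $P_{A,C}\ge\max\{P_{A,B},P_{B,C}\}$ whenever $A\succ B\succ C$. Consequently, $P_{A,B}$ does not decrease when $A$ gets better or $B$ gets worse. Feedback is \emph{deterministic} if the better team always wins.

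A team $A$ is \emph{Condorcet winning} if $A\succ B$ for every team $B$ disjoint from it. Equivalently, $A$ beats its \emph{best response}, which consists of the best $k$ players outside $A$ and is contained in $[2k]$.

\medskip\noindent\textbf{Gap parameter:} Let $(S,S')$ and $(S,T)$ be uniformly random pairs of disjoint subsets of $[n]\setminus\{k,k+1\}$ with $|S|=|S'|=k-1$ and $|T|=k$. With $a=k$ and $b=k+1$, put
\[
z_*=\E[P_{S+a,S'+b}-P_{S+b,S'+a}],\qquad y_*=\E[P_{S+a,T}-P_{S+b,T}].
\]
Both integrands are nonnegative. The gap of \cite{CSM} is $\Delta=(z_*+y_*)/4$.

\medskip\noindent\textbf{Known subroutines:} Under deterministic feedback, a \emph{witness} for $a\succ b$ is a pair of duels with outcomes $S+a\succ S'+b$ and $S'+a\succ S+b$. It implies $a\succ b$. For $k\ge2$, we use the following from \cite[Section 5 and Appendix C]{CSM}.
\begin{itemize}
\item \emph{Uncover}: given disjoint teams $\{c_1,\dots,c_k\}\succ\{d_1,\dots,d_k\}$, a binary search with $\lceil\log k\rceil$ duels finds an index $i$ and a witness for $c_i\succ d_i$.
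\item \emph{NewCut}: given a set $T$ and a witness for two of its players, $O(|T|^2)$ duels split $T$ into two nonempty parts, with every player of the first better than every player of the second.
\item \emph{ReducePlayers}: given $N\ge2k$ players, $O(Nk\log k)$ duels find a subset of size at most $6k-2$ that contains the best $2k$ of them.
\end{itemize}

\section{Scores: Measuring Many Players at Once}\label{s:scores}

Let $(A,B)$ be a uniformly random duel. Set $\sigma=1$ if $A$ wins and $\sigma=-1$ otherwise. Define
\[
s(a)=\E[\sigma\mid a\in A],\qquad z(a,c)=\E[\sigma\mid a\in A,\ c\in B],\qquad z(a,a)=0 .
\]
The score $s$ is cheap to estimate, since every random duel gives a sample for $k$ players. It is not enough, because two players may differ noticeably only when they face each other, which is rare. We therefore add a Borda score against the set $V$ of players whose status is still open:
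\[
g_V(a)=s(a)+\frac1{|V|}\sum_{c\in V}z(a,c).
\]
This score separates a good player from a bad one in proportion to their distance within $V$.

\begin{lemma}\label{l:sep}
Let $a,b\in V$ with $a\succ b$. Then $g_V(a)\ge g_V(b)$. If $a$ is good, $b$ is bad, and $m$ players $c\in V$ satisfy $a\succeq c\succeq b$, then $g_V(a)-g_V(b)\ge2\Delta m/|V|$.
\end{lemma}

The scores also show how large the gap can be.

\begin{lemma}\label{l:range}
Every instance satisfies $\Delta\le\Dmax:=\min\{1,\sqrt n/k\}$.
\end{lemma}

\section{Stochastic Setting}\label{s:stoch}

The next two theorems give the minimax complexity, both of finding a Condorcet winning team and of finding the top team $[k]$.

\begin{theorem}\label{t:up}
Let $\delta\le1/2$. Given a number $0<\Delta_0\le\Delta$, an algorithm returns $[k]$ with probability at least $1-\delta$ using $O\big(\frac n{k\Delta_0^2}\log\frac k\delta\big)$ duels. If $\Delta>0$ is unknown, an algorithm with probability at least $1-\delta$ returns $[k]$ within $O\big(\frac n{k\Delta^2}(\log\frac n\delta+\log\log\frac1\Delta)\big)$ duels.
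\end{theorem}

\begin{theorem}\label{t:low}
Let $\delta\le1/30$ and $0<\Delta_0\le10^{-5}\Dmax$. Suppose an algorithm returns a Condorcet winning team with probability at least $1-\delta$ on every instance with $\Delta\ge\Delta_0$. Then on some such instance it performs $\Omega\big(\frac n{k\Delta_0^2}\log\frac k\delta\big)$ duels in expectation.
\end{theorem}

\paragraph{Algorithm Halving.} Start with $V=[n]$ and $r=k$. While $V$ is nonempty, perform the following round, in which $v=|V|$ and $h=\lfloor v/4\rfloor$.
\begin{enumerate}
\item Estimate $g_V$ to accuracy $\epsilon$, and sort $V$ by decreasing estimate.
\item Accept the players in positions at most $r-h$, and reject those in positions greater than $r+h$.
\item Remove these players from $V$, and decrease $r$ by the number accepted.
\end{enumerate}
The output is the set of accepted players. Each round leaves at most $2h\le v/2$ players. Call a player \emph{inaccurate} if its estimate is off by more than $\epsilon$. Call a round \emph{reliable} if fewer than $v/(8k)$ players are inaccurate and none of them is good.

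\begin{lemma}\label{l:halve}
If $0<\epsilon\le\Delta/8$ and all rounds are reliable, then \emph{Halving} returns $[k]$.
\end{lemma}

\paragraph{Estimating the scores.} When $v\le n/k$, we can afford separate duels for each player. For larger $v$, all players share the same random duels. Estimating $g_V$ from scratch in each such round would lose a factor $\log k$, so we use $s$ as a control variate. Let $\mu=k(v-1)/(n-1)$. For $a\in V$ we will see that
\begin{equation}\label{e:cv}
g_V(a)=\Big(2-\frac1v\Big)s(a)+\rho_V(a),\qquad
\rho_V(a)=\frac{n-1}{kv}\,\E\big[\sigma\,(|B\cap V|-\mu)\bigm| a\in A\big].
\end{equation}
The first term is estimated only once. The second has small variance when $V$ is large, and its costs form a geometric series.

\begin{lemma}\label{l:est}
For $\epsilon\le\Dmax$ and $\delta\le 1/2$, \emph{Halving} can be implemented with $O\big(\frac n{k\epsilon^2}\log\frac k\delta\big)$ duels so that all rounds are reliable with probability at least $1-\delta$.
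\end{lemma}

\paragraph{Hard instances.} A lower bound must deal with the fact that there can be many Condorcet winning teams. We cap the strength of a team. Random teams are often below the cap, which creates the gap. Strong teams reach the cap, so their order is decided by a tie-breaking rule that the learner can barely observe.

Let $p=\lfloor5k/2\rfloor-1$ and $\gamma=96\Delta_0$. Call integer weights $10\ge w(1)\ge\dots\ge w(n)\ge0$ \emph{admissible} if
\[
w(k)>w(k+1),\qquad w(i)\le8\ \text{ for } i\ge k+2,\qquad w(i)=0\ \text{ for } i>p+1 .
\]
Write $w(A)=\sum_{a\in A}w(a)$ and $\varphi(A)=\min\{w(A),8k+2\}$. Order the teams by $\varphi$, and break ties by the lexicographic or the weakest-link order. For $A\succ B$ set
\begin{equation}\label{e:inst}
P_{A,B}=\tfrac12+\min\big\{\gamma(\varphi(A)-\varphi(B)),\tfrac18\big\}+\eta .
\end{equation}

\begin{lemma}\label{l:inst}
For admissible weights, $0<\eta\le1/8$ and $\Delta_0\le10^{-5}\Dmax$, this is a dueling teams instance with $\Delta\ge\Delta_0$.
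\end{lemma}

Lexicographic ties force the learner to find the best player, which gives the factor $\log(1/\delta)$. Weakest-link ties force it to find all good players, because any substitute may have a low rank. This gives the factor $\log k$.

\section{Deterministic Setting}\label{s:det}

We now assume deterministic feedback and no gap. Let $D(n,k)$ be the smallest worst-case number of duels of an algorithm that always returns a Condorcet winning team. Let $D_{\rm add}(n,k)$ be the same quantity for additive orders. Such algorithms may be taken to be deterministic.

\begin{theorem}\label{t:det}
There is a constant $c>0$ such that for all $k\ge2$ and $n\ge3k$,
\[
\max\big\{(n-2k+1)(\log k-\log\log k-3),\ c\beta^k\big\}\le D(n,k)\le n\log k+O(n+k^3\beta^k).
\]
The first lower bound also holds for $D_{\rm add}(n,k)$, and $D_{\rm add}(n,k)\le n\log k+O(n+k^5)$.
\end{theorem}

The theorem follows from four lemmas, an upper and a lower bound for each term.

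\paragraph{Discarding weak players.} One call to \emph{Uncover} answers one of $k$ proposed comparisons, but we cannot choose which. We run many knockout tournaments side by side, so that every possible answer is useful.

\begin{lemma}\label{l:reduce}
With $n\log k+O(n+k^4\log^2k)$ duels one can find a set $R\supseteq[2k]$ of at most $6k-2$ players.
\end{lemma}

The cost of the binary search cannot be avoided. The adversary of \cite{CSM} names a new weak player whenever a duel contains none of the earlier ones. It has $2k$ choices each time. The learner must find out most of these choices in order to keep forming such duels.

\begin{lemma}\label{l:nlogk}
An algorithm that is correct on all weakest-link orders needs at least $(n-2k+1)(\log k-\log\log k-3)$ duels in the worst case.
\end{lemma}

\paragraph{Searching for the best response.} As in \cite{CSM}, we maintain an ordered partition of $R$ into \emph{classes}, each entirely better than the next. A team $D$ \emph{covers} a disjoint team $C$ if there is a bijection sending each player of $C$ to a player of $D$ in the same or a better class. If nevertheless $C\succ D$, we call the duel an \emph{upset}. Every upset lets us split a class.

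Let $A$ consist of $k$ players taken from the best classes. Its best response contains an unknown subset $H$ of one class. We do not guess all of $H$. Instead we move $j$ strong players from $A$ to the opposing side, and guess only $|H|-j$ members of $H$. We choose $j$ so that the weakened team still covers the strengthened one. If $A$ loses to its best response, every correct guess then produces an upset. In the hardest case the number of guesses is, up to a factor $O(k)$,
\[
F(j)=\binom{k+2j}{k-j}\Big/\binom kj ,
\]
and the maximum of $F$ grows like $\beta^k$.

\begin{lemma}\label{l:expup}
Given a set $R$ as in Lemma \ref{l:reduce}, a Condorcet winning team can be found with $O(k^3\beta^k)$ duels.
\end{lemma}

The same function $F$ gives the lower bound. An adversary can ensure that no losing team contains more than half of the strong players, so lending more of them does not help.

\begin{lemma}\label{l:explow}
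There is a consistent order for which any set of duel outcomes proving that some team is Condorcet winning has size $\Omega(\beta^k)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:det}]
The lower bounds are Lemmas \ref{l:nlogk} and \ref{l:explow}. The bound on $D(n,k)$ from above combines Lemmas \ref{l:reduce} and \ref{l:expup}. For additive orders, \cite{CSM} find a Condorcet winning team among $N$ players with $O(Nk\log k+k^5)$ duels. Apply this to $R$. Since $R$ contains every best response, the result is Condorcet winning in $[n]$.
\end{proof}

\section{Extensions and Discussion}\label{s:disc}

\textbf{Checking a given team.} By Lemma \ref{l:explow}, confirming that a team is Condorcet winning can require $\Omega(\beta^k)$ duels already for $n=3k$. This is the case singled out in \cite[Section 6]{CSM}.

\medskip\noindent\textbf{Regret.} The weak regret of \cite{CSM} is zero for any duel involving $[k]$. Running \emph{Halving} with $\delta=1/T$ and then always playing its output gives expected regret $O\big(\frac n{k\Delta_0^2}\log(kT)\big)$ over $T$ steps.

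\medskip\noindent\textbf{Limitations.} We do not treat $2k<n<3k$ or the term $k^5$ for additive orders. Theorems \ref{t:up} and \ref{t:low} are minimax statements, and particular instances can be easier. Theorem \ref{t:det} concerns the worst case of algorithms that never err. Expected cost and bounded error may behave differently.

\appendix
\section{Proofs of Section \ref{s:scores}}\label{a:scores}

We collect some facts first. Exchanging the two teams shows that $z(a,c)=-z(c,a)$, and hence $z(k,k+1)=z_*$. Averaging over the opponents of $a$ gives $s(a)=\frac1{n-1}\sum_cz(a,c)$.

Let $a\succ b$. In a duel with $b\in A$, exchanging the roles of $a$ and $b$ makes $A$ no worse and $B$ no better. This gives $z(a,c)\ge z(b,c)$ for $c\notin\{a,b\}$. It also gives $z(a,b)\ge z(b,a)$, so $z(a,b)\ge0$. Thus $z(a,c)\ge z(b,c)$ for all $c$, and $s(a)\ge s(b)$.

Next, condition in $s(k)$ on whether $k+1$ is a teammate, an opponent or absent, and likewise in $s(k+1)$. The teammate terms cancel, and $n\ge3k$ yields
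\[
s(k)-s(k+1)=\frac{2k}{n-1}z_*+\frac{2(n-2k)}{n-1}y_*\ge\frac23y_* .
\]
By monotonicity and antisymmetry,
\begin{equation}\label{e:cross}
z(a,b)\ge z_*\quad\text{and}\quad s(a)-s(b)\ge\tfrac23y_*\qquad\text{for all good $a$ and bad $b$.}
\end{equation}

Finally, let $(S,S')$ be a uniform pair of disjoint $\ell$-subsets of an $N$-set with nonnegative weights $w$. For distinct $c$, the variables $\one[c\in S]-\one[c\in S']$ have mixed moments $-2\ell/(N(N-1))\le0$. Therefore
\begin{equation}\label{e:var}
\E\,(w(S)-w(S'))^2\le\frac{2\ell}N\sum_cw(c)^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:sep}]
The first claim follows from the monotonicity of $s$ and $z$. For the second, let $a\succeq c\succeq b$. Then $z(a,c)-z(b,c)=z(a,c)+z(c,b)$. Both summands are nonnegative, and by \eqref{e:cross} one of them is at least $z_*$. All other $c\in V$ contribute nonnegatively. Hence
\[
g_V(a)-g_V(b)\ge\frac23y_*+\frac m{|V|}z_*\ge\frac83\cdot\frac{\Delta m}{|V|}.\qedhere
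\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:range}]
Clearly $\Delta\le1/2$. Let $\Sigma=\sum_{a\le k}s(a)$. By Cauchy--Schwarz and \eqref{e:var},
\[
\frac{2k}n\Sigma=\E\big[\sigma\,(|A\cap[k]|-|B\cap[k]|)\big]\le\sqrt{2k^2/n},
\]
so $\Sigma\le\sqrt{n/2}$. Antisymmetry gives $\sum_as(a)=0$, and with \eqref{e:cross} we get
\[
\Sigma=\frac1{n-1}\sum_{a\le k<b}z(a,b)\ge\frac{2k}3z_*,\qquad
\Sigma=\frac1n\sum_{a\le k<b}(s(a)-s(b))\ge\frac{4k}9y_* .
\]
Thus $4\Delta\le\frac{15}{4k}\sqrt{n/2}\le4\sqrt n/k$.
\end{proof}

\section{Algorithms and Proofs of Section \ref{s:stoch}}\label{a:stoch}

\begin{proof}[Proof of Lemma \ref{l:halve}]
Suppose no mistake has been made so far, so that $V$ contains exactly $r$ good players. If an accurate bad player $b$ precedes an accurate good player $a$ in the sorted list, then $g_V(a)-g_V(b)\le2\epsilon\le\Delta/4$. By Lemma \ref{l:sep}, at most $v/8$ players $c\in V$ then satisfy $a\succeq c\succeq b$. Either kind of mistake contradicts this.

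If a good player $a$ is rejected, at least $h+1>v/4$ bad players precede it. More than $v/8$ of them are accurate, and so is $a$. Take $b$ to be the worst of these accurate bad players.

If a bad player $b$ is accepted, then $k\ge r\ge h+1>v/4$. So $v/(8k)<1$, and all players are accurate. At least $h+1>v/4$ good players follow $b$. Take $a$ to be the best of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:est}]
We use the median-of-means estimator \cite{LM}. From $O((1+W/\epsilon^2)\log(1/\alpha))$ i.i.d.\ samples with second moment at most $W$, it estimates their mean within $\epsilon/4$, except with probability $\alpha$. Set $\alpha=\delta/(68k^3)$. Call a round \emph{large} if $v>n/k$ and \emph{small} otherwise. There are at most $\lceil\log k\rceil\le k$ large rounds.

\emph{Large rounds.} Let $a\in V$ and $N=|B\cap V|$. Given $a\in A$, the variable $N$ is hypergeometric with mean $\mu$ and variance at most $\mu$. Moreover, $\E[\sigma N\mid a\in A]=\frac k{n-1}\sum_{c\in V}z(a,c)$. Writing $N=\mu+(N-\mu)$ gives \eqref{e:cv}. A uniformly random duel therefore gives, for every $a$ at once, the unbiased samples
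\[
\frac nk\,\sigma\,\one[a\in A]\ \text{ of } s(a),\qquad
\frac nk\cdot\frac{n-1}{kv}\,\sigma\,\one[a\in A]\,(N-\mu)\ \text{ of }\rho_V(a).
\]
Their second moments are at most $n/k$ and $n^2/(k^2v)$, respectively.

We estimate $s$ on $[n]$ from one initial batch of duels. In each large round we estimate $\rho_V$ on $V$ from a fresh batch, and substitute into \eqref{e:cv}. Every estimate has failure probability $\alpha$, and a player is accurate if neither of its two estimates fails. Since $v$ at least halves in each round, $n^2/(k^2v)$ sums to at most $2n/k$ over the large rounds. Their total cost is $O((k+\frac n{k\epsilon^2})\log\frac1\alpha)$. Here $k\le n/(k\epsilon^2)$, because $\epsilon\le\Dmax$.

\emph{Small rounds.} For each $a\in V$ separately, play a uniform duel with $a\in A$. Then draw $c\in V$ uniformly and, unless $c=a$, play a uniform duel with $a\in A$ and $c\in B$. The sum of the outcomes lies in $[-2,2]$ and has mean $g_V(a)$. In the $i$-th small round we use failure probability $2^{-i}\alpha$ per player. The total cost is
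\[
\sum_{i\ge1}2^{1-i}\,\frac nk\cdot O\Big(\epsilon^{-2}\log\frac{2^i}\alpha\Big)=O\Big(\frac n{k\epsilon^2}\log\frac1\alpha\Big).
\]

\emph{Reliability.} Say that a batch \emph{succeeds} if no good player's estimate fails and less than a $1/(16k^2)$ fraction of its estimates fail. Condition on the past. By a union bound and Markov's inequality, a batch with failure probability $\alpha'$ per player succeeds except with probability $17k^2\alpha'$. The values $\alpha'$ of all batches sum to at most $(k+2)\alpha\le3k\alpha$. So all batches succeed with probability at least $1-\delta$. In that case the small rounds are reliable. A large round has fewer than $(n+v)/(16k^2)\le v/(8k)$ inaccurate players, none of them good, and is reliable too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
For the first claim, take $\epsilon=\Delta_0/8$ and apply Lemmas \ref{l:range}, \ref{l:halve} and \ref{l:est}.

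For the second, run \emph{Halving} for $t=1,2,\dots$ with $\epsilon=2^{-t}\Dmax$, using $\alpha=\delta/(6knt^2)$ in the implementation above. With probability at least $1-\delta$ no estimate ever fails, and we assume this. Every round has $0<r<v$, since $r$ and $v-r$ are replaced by their minima with $h$. Let $\hat g_i$ be the $i$-th largest estimate. Abandon the run unless, in every round, each accepted position $i$ has $\hat g_i-\hat g_{r+1}>2\epsilon$ and each rejected position $i$ has $\hat g_r-\hat g_i>2\epsilon$. Output the result of the first completed run.

In a completed run, monotonicity of $g_V$ shows that each accepted player is better than $v-r$ players of $V$, and each rejected player is worse than $r$ of them. So the output is $[k]$. Now let $\epsilon\le\Delta/8$. By Lemma \ref{l:sep}, the true order statistics in each test differ by at least $2\Delta(h+2)/v>4\epsilon$. Each $\hat g_i$ is within $\epsilon$ of the corresponding true order statistic, so the run completes. Summing the costs up to the first such $\epsilon$ gives the bound.
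\end{proof}

\begin{proof}[Proof of Lemma \ref{l:inst}]
Improving a player does not decrease $\varphi$ and wins the tie-break, so the order is consistent. SST is immediate from \eqref{e:inst}.

Draw $(S,T)$ as in the definition of $y_*$, and obtain $S'$ by deleting a random player from $T$. The players other than $k$ and $k+1$ have total weight at most
\[
8(p-1)+2(k-1)\le22k-18\le\tfrac{22}3(n-2).
\]
By Markov's inequality, $w(S)\le8(k-1)$ with probability at least $1/12$; for $k=1$ this is trivial. By \eqref{e:var}, $\E(w(S)-w(S'))^2\le\frac{2k}n\cdot100\cdot\frac{5k}2=500k^2/n$. Hence $|w(S)-w(S')|>110k/\sqrt n$ with probability at most $1/24$.

With probability at least $1/24$, then, both $a=k$ and $a=k+1$ satisfy $\varphi(S+a)=w(S+a)$ and
\[
\gamma\,|\varphi(S+a)-\varphi(T)|\le\gamma\,(110k/\sqrt n+10)\le120\gamma/\Dmax\le1/8 .
\]
On this event the integrand of $y_*$ is at least $\gamma(w(k)-w(k+1))\ge\gamma$. So $\Delta\ge y_*/4\ge\gamma/96=\Delta_0$.
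\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
Let $Q$ be the supremum of the expected number of duels over instances with $\Delta\ge\Delta_0$, and assume it is finite. We may assume that the algorithm first relabels the players uniformly at random. Write $\hat A$ for its output.

\emph{Hiding the tie-break.} Setting $\eta=0$ in \eqref{e:inst} gives an environment $\mathbb P_w$ that depends only on the weights. It is not an instance, but we can run the algorithm on it. The probability of an event determined by the first $t$ duels is continuous in $\eta$. Let $\eta\to0$ and then $t\to\infty$, and apply Lemma \ref{l:inst}. This shows the following for every player ranking that makes $w$ admissible, and for either tie-break. Under $\mathbb P_w$, the expected number of duels is at most $Q$, and $\hat A$ is Condorcet winning for the resulting order with probability at least $1-\delta$.

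\emph{Change of measure.} For admissible $w$ and $j>k$, obtain $w^j$ by raising the weight of $j$ to $10$. Only duels involving $j$ are affected. Their winning probabilities lie in $[3/8,5/8]$ and change by at most $10\gamma$, so each has Kullback--Leibler divergence at most $\frac{64}{15}(10\gamma)^2\le500\gamma^2$. By \cite[Lemma 1]{KCG}, the expected total divergence of the duels played is at least the binary divergence between the two probabilities of any event $\mathcal E$ determined when the algorithm stops. If $N_j$ counts the duels involving $j$, this gives
\begin{equation}\label{e:kl}
500\gamma^2\,\E_w[N_j]\ge\mathbb P_w(\mathcal E)\ln\frac1{\mathbb P_{w^j}(\mathcal E)}-\ln2 .
\end{equation}
If the algorithm need not stop under $w^j$, cut it off after $t$ duels and let $t\to\infty$. Note also that $\sum_j\E_w[N_j]\le2kQ$.

\emph{The factor $\log(1/\delta)$.} Give weight $10$ to players $1,\dots,k-1$, weight $9$ to player $k$, weight $8$ to players $k+1,\dots,p$, and weight $0$ to the rest. For $j>k$, rank the players by $w^j$ with $j$ first. This makes $w^j$ admissible. Use lexicographic ties.

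Any team avoiding $j$ has an opponent made of $j$ and $k-1$ players of weight at least $8$, since $p\ge2k$ when $k\ge2$. This opponent reaches the cap and wins the tie-break. Hence $\mathbb P_{w^j}(j\notin\hat A)\le\delta$. As $|\hat A|=k$, at least $n-k-4k/3\ge2n/9$ players $j>k$ have $\mathbb P_w(j\notin\hat A)\ge1/4$. Summing \eqref{e:kl} over them and using $\delta\le1/30$,
\[
1000\gamma^2kQ\ge\frac{2n}9\Big(\frac14\ln\frac1\delta-\ln2\Big)=\Omega\Big(n\log\frac1\delta\Big).
\]

\emph{The factor $\log k$.} Let $k\ge2$, and change the weight of player $k$ in $w$ to $10$. Rank the $p-k\ge\frac32(k-1)$ players of weight $8$ in a uniformly random order, and use weakest-link ties. This ranking is independent of the run under $\mathbb P_w$.

If $\hat A\ne[k]$, fix a member of $\hat A\setminus[k]$. Its rank is at least $2k$ with probability at least $1-\frac{k-1}{p-k}\ge\frac13$. In that case the best response to $\hat A$ lies among the top $2k-1$ players and includes one of weight $10$. It reaches the cap and wins the tie-break, so $\hat A$ is not Condorcet winning. Therefore $\mathbb P_w(\hat A=[k])\ge1-3\delta\ge0.9$.

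Under $w^j$, the $k+1$ players of weight $10$ are interchangeable. The random relabeling thus gives $\mathbb P_{w^j}(\hat A=[k])\le1/(k+1)$. Summing \eqref{e:kl} over $j>k$,
\[
1000\gamma^2kQ\ge(n-k)\big(0.9\ln(k+1)-\ln2\big)=\Omega(n\log k).
\]
Since $\gamma=96\Delta_0$, the two bounds prove the theorem.
\end{proof}

\section{Algorithms and Proofs of Section \ref{s:det}}\label{a:det}

\begin{proof}[Proof of Lemma \ref{l:reduce}]
Form disjoint groups of $g=k^2\lceil\log k\rceil\ge2k$ players, leaving fewer than $g$ aside. A knockout tournament, replayed along the winner's path after each removal, finds the best $2k$ players of a group with at most $g+2k\lceil\log g\rceil$ comparisons.

While at least $k$ groups are unfinished, take the next comparison from $k$ of them. These pairs are disjoint. Put the two players of each pair on opposite teams, play the duel, and call \emph{Uncover}. This settles one of the comparisons with at most $\log k+2$ duels. The total cost is at most
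\[
\frac ng\,\big(g+2k\lceil\log g\rceil\big)(\log k+2)=n\log k+O(n).
\]
Now discard all but the best $2k$ players of each finished group. At most $2kn/g+kg$ players remain, including $[2k]$. Running \emph{ReducePlayers} on them takes $O(n+k^4\log^2k)$ duels.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:nlogk}]
Fix a correct deterministic algorithm that uses at most $q$ duels. The adversary marks players $d_1,d_2,\dots$, and gives $d_t$ rank $n+1-t$. Call a duel \emph{fresh} if it contains no marked player. In a fresh duel, the adversary marks any one of the $2k$ participants. Every duel is then lost by the team with the earliest marked participant. The answers agree with the weakest-link order for every ranking of the unmarked players.

Every play has exactly $m=n-2k+1$ fresh duels. It has no more, because a fresh duel needs $2k$ unmarked players. If it had fewer, we could complete the ranking so that some member of the output has rank at least $2k$. The output would then lose to $k$ players of rank below $2k$. Thus the adversary's choices give $(2k)^m$ plays, with distinct sequences $(d_1,\dots,d_m)$.

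For each play, record the answers and the times of the fresh duels. There are at most $2^q\binom qm$ records. A record determines the sets $X_1,\dots,X_m$ of participants in the fresh duels. A marked player is in no later fresh duel, so
\[
d_t\in L_t:=X_t\setminus(X_{t+1}\cup\dots\cup X_m).
\]
The sets $L_t$ are disjoint. By the AM--GM inequality, at most $\prod_t|L_t|\le(n/m)^m\le3^m$ plays share a record. Hence $(2k)^m\le2^q(eq/m)^m3^m$. For $x=q/m$ this says $x2^x\ge2k/(3e)>k/8$, which fails if $x\le\log k-\log\log k-3$.
\end{proof}

\paragraph{The function $F$.} Let $\xi=2/(3\sqrt3)$, so that $\beta=1/(1-\xi)$ and $\xi^2=\frac13(\frac23)^2$. Expanding the factorials gives
\[
F(j)=\frac{\binom{k+2j}{2j}}{\binom{3j}j}
=\beta^k\cdot\frac{\Pr[\mathrm{Bin}(k+2j,\xi)=2j]}{\Pr[\mathrm{Bin}(3j,1/3)=j]} .
\]
The last denominator is the probability of a mode, and so is at least $1/(3j+1)$. For $j_*=\lceil(\beta-1)k/2\rceil$, both binomials are evaluated within $O(1)$ of their means. By Stirling's formula, both probabilities are then $\Theta(k^{-1/2})$. Hence
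\begin{equation}\label{e:F}
F(j)\le(3j+1)\beta^k\ \text{ for } 0\le j\le k,\qquad F(j_*)=\Theta(\beta^k).
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:expup}]
Start with the single class $R$. Given an upset $C\succ D$, apply \emph{Uncover} to the pairs of the covering bijection. It returns a witness for $c\succ d$, where the class of $d$ is at least as good as that of $c$. So $c$ and $d$ share a class, and \emph{NewCut} splits it with $O(k^2)$ duels. There are fewer than $6k$ splits. It therefore suffices to find, with $O(k^2\beta^k)$ duels, either an upset or a Condorcet winning team. Any duel inside one class is an upset, so we may assume that all classes have at most $2k-1$ players.

\emph{The tests.} List $R$ class by class, best class first, and let $A$ be the first $k$ players. Let $T$ be the class containing position $2k$, and let $E$ be the union of the better classes. Put
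\[
U=A\cap E,\quad K=E\setminus A,\quad W=T\setminus A,\quad h=k-|K|,\quad j=\lfloor(|U|-|K|)/2\rfloor .
\]
Either $K=\emptyset$, or $U=A$ and $|K|<k$. In both cases $0\le j\le h/2$. The best response to $A$ is $B=K\cup H$, where $H$ is the unknown set of the best $h$ players of $W$.

Let $M$ be the last $j$ players of $U$ in the list. For an $(h-j)$-subset $Z\subseteq W$, pick any $j$-subset $Z'\subseteq W\setminus Z$. The \emph{test} of $Z$ is the duel between the disjoint teams
\[
C=M\cup K\cup Z\qquad\text{and}\qquad D=(A\setminus M)\cup Z' .
\]
Here $D$ covers $C$. Indeed, $U\setminus M$ has at least $j+|K|$ players, all listed before those of $M\cup K$. The remaining players of $C$ lie in $T$, while $D\subseteq E\cup T$.

Since $M$ lies in better classes than $T$, we have $A\succeq D$, and $C\succeq B$ whenever $Z\subseteq H$. So if $B\succ A$, the test of every $Z\subseteq H$ is an upset. We test a family of sets $Z$ such that every $h$-subset of $W$ contains one of them. If no upset occurs, then $A\succ B$, and we return $A$.

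\emph{The number of tests.} Such a family is a Tur\'an system, and we use the standard random construction \cite{ES}. A uniform $Z$ lies in a given $h$-subset with probability $1/\Lambda$, where $\Lambda=\binom{|W|}{h-j}/\binom hj$. There are at most $4^k$ subsets of $W$, and $4^ke^{-2k}<1$. So some family of $\lceil2k\Lambda\rceil$ sets works. It remains to show that $\Lambda=O(k\beta^k)$.

If $K=\emptyset$, then $h=k$ and $|W|\le2k-1-(k-|U|)\le k+2j$. Thus $\Lambda\le F(j)$, and \eqref{e:F} applies.

If $K\ne\emptyset$, then $j=\lfloor h/2\rfloor$. With $\ell=h-j$ we have $\binom hj\ge2^h/(h+1)\ge4^\ell/(2k)$. By the binomial theorem,
\[
\Lambda\le2k\binom{2k}\ell4^{-\ell}\le2k\,(5/4)^{2k}\le2k\beta^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:explow}]
At least one duel is always needed, so we may assume that $k$ is large enough for $j=j_*$ to satisfy $2j<k$. Let $U$ be the first $2j$ players, $T$ the next $2k-1$, and $L$ the rest. Define nonincreasing values
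\[
\nu(i)=1+\frac{2^{-i}}{2k}\quad(i\in U),\qquad \nu(i)=0\quad(i\in T),\qquad \nu(i)=-\frac{2^{\,i-2n-1}}{2k}\quad(i\in L).
\]
Order teams by $\nu$, with lexicographic ties. Every team $C$ satisfies $\big|\nu(C)-|C\cap U|\big|\le1/4$. Every duel contains a player outside $T$, and the powers of two above are distinct. So the winner of a duel has strictly larger value than the loser, and at least as many players from $U$. In particular, \emph{every losing team has at least $k-j$ players outside $U$}.

Suppose the outcomes of $q$ duels prove that a team $A$ is Condorcet winning. Let $h=k-|U\setminus A|$, and note that $|T\setminus A|\ge k-1+|A\cap U|=h+2j-1$. Choose a uniformly random $h$-subset $H\subseteq T\setminus A$. A fixed losing team is contained in $U\cup H$ with probability zero if $h<k-j$. Otherwise, as $h\le k$, the probability is at most
\[
\prod_{i=0}^{k-j-1}\frac{h-i}{h+2j-1-i}\le\frac{\binom k{k-j}}{\binom{k+2j-1}{k-j}}=\frac{k+2j}{3j\,F(j)}=O(\beta^{-k}).
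\]
If $q<c\beta^k$ for a small enough constant $c$, we can thus fix $H$ so that none of the $q$ losing teams lies in $U\cup H$.

Now rank the players in the order $U$, $H$, $T\setminus H$, $L$, keeping the original order within each part. Place all teams contained in $U\cup H$ above all other teams. Within each of the two groups, order teams by $\nu$ and then lexicographically for the new ranking. This order is consistent, because $U\cup H$ is an initial segment of the ranking and $\nu$ is still nonincreasing. It agrees with all $q$ outcomes, since no loser was promoted.

The team $(U\setminus A)\cup H$ is disjoint from $A$ and is promoted. The team $A$ is not promoted, because it avoids $H$ and $|U|<k$. So $A$ is not Condorcet winning in the new order, a contradiction.
\end{proof}

\end{document}
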